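\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[sort]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}

\title{A Short Proof of Data Validity for Controllable LTI Systems
under Restarting and Periodic Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives one short, self-contained proof of the two exploration
theorems of Lee and Kim. A controllable, deterministic, discrete-time LTI
system of order $n$ is excited by i.i.d.\ nondegenerate Gaussian signals
over periods of $n+1$ samples. Between periods, the state is either reset
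or driven into a ball of radius $\varepsilon$ by a stabilizing feedback.
We prove that the state-input data matrix converges with probability one
to a deterministic positive definite matrix. A single telescoping
identity replaces the original perturbation estimates. It holds for every
$\varepsilon>0$, gives a lower bound independent of $\varepsilon$, and
establishes the existence of the limit, which those estimates do not
address.
\end{abstract}

\section{Introduction}
Data-driven control replaces the model of a linear time-invariant (LTI)
system by matrices formed from its trajectories~\cite{depersis,leekim}.
For this to work, the trajectories must be sufficiently rich. In the
linear matrix inequality and dynamic programming designs of Lee and
Kim~\cite{leekim}, the requirement is that a state-input data matrix $S_N$
be positive definite. They propose two ways to collect such data,
restarting and periodic excitation. Their two theorems state that, for a
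controllable system,
\begin{align}
{\mathbb P}\Big[\lim_{N\to\infty}S_N\succ0\Big]=1.\label{eq:goal}
\end{align}
Restarting~\cite[Theorem~1]{leekim} produces independent periods. The
difficulty lies in periodic excitation~\cite[Theorem~2]{leekim}, where all
periods belong to one trajectory. That theorem assumes a stabilizing gain
and a sufficiently small settling threshold $\varepsilon$.

{\bf Related works}: Two groups of results are relevant: excitation of
linear systems, and averages along Markov chains. In the first group, the
paper~\cite{willems} derived full rank of the data from persistently
exciting inputs, and~\cite{tsiamis} surveys finite-sample lower bounds.
The closest work is~\cite{leekim} itself, which contains the only proof of
its two theorems known to us. It treats periodic excitation as a
perturbation of restarting: $S_N$ is expanded into blocks, the cross terms
are estimated by Young's inequality, and the result is an i.i.d.\ average
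minus an error of order $\varepsilon$. This bounds $S_N$ from below, but
does not show that it converges. Lower bounds can also be obtained by
subtracting conditional means and applying a martingale strong law. The
recent paper~\cite[Appendix~E]{oveissi} does so for a different scheme.

The second group supplies our method. A common lower bound on transition
laws is Doeblin's condition, and reducing a Markov chain average to a
martingale through Poisson's equation is
classical~\cite[Chapters~16--17]{meyn},~\cite{glynn}. The series that we
use to solve this equation is the residual kernel construction associated
with Nummelin~\cite{nummelin}; see also Herv\'e and
Ledoux~\cite{herve23,herve25}. Its counterpart in dynamic programming is
the reduction of an average cost to a discounted cost~\cite{ross}. These
ideas are not ours, but no result from these works is assumed below.

{\bf Contribution}: We observe that controllability gives both the
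positivity and the convergence in~\eqref{eq:goal}, because it makes the
last sample of each period a nondegenerate Gaussian vector. The proof
consists of this observation, a geometric series, and an elementary strong
law whose proof is included. It needs no block expansion, cross-term
estimate, choice of $\varepsilon$, or ergodic theorem. Under the
hypotheses of~\cite{leekim}, it covers both schemes at once and allows any
$\varepsilon>0$.

{\bf Notation}: $X^T$: transpose; $X\succeq Y$ ($X\succ Y$): $X-Y$ is
symmetric positive semidefinite (definite); $\|\cdot\|$: Euclidean norm or
its induced matrix norm; $\rho(\cdot)$: spectral radius;
${\cal N}(\mu,\Gamma)$: Gaussian law with mean $\mu$ and covariance
$\Gamma$.

\section{Problem formulation and preliminaries}
The plant is
\[
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\R^n,\ u(k)\in\R^m.
\]
Fix a gain $K\in\R^{m\times n}$. A \emph{period} started at $x(0)=z$
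applies the inputs
\[
u(k)=Kx(k)+\zeta(k),\qquad k=0,1,\ldots,n,
\]
and records the matrix
\[
Y:=\sum_{k=0}^{n}v(k)v(k)^T,\qquad
v(k):=\begin{bmatrix}x(k)\\u(k)\end{bmatrix}.
\]

\begin{assumption}\label{as:basic}
The pair $(A,B)$ is controllable. The excitation vectors $\zeta(k)$ are
independent, within and across periods, with common law ${\cal N}(0,U)$,
where $U\succ0$.
\end{assumption}

We need two lemmas. The first contains the only use of controllability.

\begin{lemma}[Last sample]\label{lem:gauss}
Under Assumption~\ref{as:basic}, a period started at $z$ satisfies
$v(n)\sim{\cal N}(Lz,\Gamma)$, where $L$ and $\Gamma\succ0$ depend only on
$A,B,K,U$.
\end{lemma}
\begin{proof}
By linearity, $v(n)=Lz+G\zeta$, where $\zeta$ stacks
$\zeta(0),\ldots,\zeta(n)$. Take $z=0$. By controllability,
$u(0),\ldots,u(n-1)$ can steer the state to any $x(n)$, and $u(n)$ is
free. Every input sequence arises from some $\zeta$, namely
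$\zeta(k)=u(k)-Kx(k)$. Hence $G$ is onto, and
$\Gamma=G\,{\rm diag}(U,\ldots,U)\,G^T\succ0$.
\end{proof}

The second is Rajchman's strong law; see~\cite[Theorem~5.1.2]{chung}.

\begin{lemma}[Orthogonal averages]\label{lem:lln}
Let $d_1,d_2,\ldots$ be real random variables with
$\E[d_i^2]\le c<\infty$ and $\E[d_id_j]=0$ for $i\ne j$. Then
$\frac1N\sum_{i=1}^Nd_i\to0$ with probability one.
\end{lemma}
\begin{proof}
Put $T_N:=\sum_{i=1}^Nd_i$ and $s(N):=\lfloor\sqrt N\rfloor^2$, so that
$0\le N-s(N)\le2\sqrt N$. By orthogonality, the expectation of
\[
\sum_{j\ge1}\Big(\frac{T_{j^2}}{j^2}\Big)^2
+\sum_{N\ge1}\Big(\frac{T_N-T_{s(N)}}{N}\Big)^2
\]
is at most $c\sum_jj^{-2}+2c\sum_NN^{-3/2}<\infty$. With probability one,
the terms of both series therefore tend to zero, and so does
$|T_N|/N\le|T_{s(N)}|/s(N)+|T_N-T_{s(N)}|/N$.
\end{proof}

\section{Data collection}
Let $z_i$, $v(k;i)$, and $Y_i$ denote the initial state, the samples, and
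the recorded matrix of the $i$th period. Both schemes of~\cite{leekim}
have the form of Algorithm~\ref{alg}, in which ${\cal Z}\subset\R^n$ is
compact, $z_1\in{\cal Z}$ is deterministic, and
$\phi:\R^{n+m}\to{\cal Z}$ is a Borel map describing what happens between
periods.

\begin{algorithm}[h]
\caption{Common form of the two collection schemes}\label{alg}
\begin{algorithmic}[1]
\For{$i=1,\ldots,N$}
\State Run one period from $z_i$ with fresh excitation, and record $Y_i$
\State Move to $z_{i+1}=\phi(v(n;i))$
\EndFor
\State Return $S_N:=\frac1N\sum_{i=1}^NY_i$
\end{algorithmic}
\end{algorithm}

Given an initial state $\bar z\in\R^n$, the two schemes are as follows.

\emph{Restarting}~\cite[Algorithm~5]{leekim} uses $K=0$ and begins every
period at $\bar z$. Thus ${\cal Z}=\{\bar z\}$ and $\phi$ is constant.

\emph{Periodic excitation}~\cite[Algorithm~6]{leekim} uses a gain with
$\rho(A+BK)<1$ and a threshold $\varepsilon>0$. Before each period, it
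applies $u=Kx$ until $\|x\|\le\varepsilon$. This takes a state $x$ to
\begin{align*}
\sigma(x)&:=(A+BK)^{\tau(x)}x,\\
\tau(x)&:=\min\{t\ge0:\|(A+BK)^tx\|\le\varepsilon\}.
\end{align*}
Stability makes $\tau$ finite, and $\sigma$ is Borel because it agrees
with a linear map on each Borel set $\{\tau=t\}$. Thus
${\cal Z}=\{z:\|z\|\le\varepsilon\}$, $z_1=\sigma(\bar z)$, and
$\phi(v)=\sigma([\,A\ \ B\,]v)$.

\begin{definition}[Data validity~\cite{leekim}]
The data from $N$ periods are valid if $S_N\succ0$.
\end{definition}

Two points about the text of~\cite{leekim} should be noted. First, the
statement of its Theorem~2 names the restarting algorithm, but its
threshold and its proof concern periodic excitation. Second, both of its
theorems and their proofs use the samples $k=0,\ldots,n$, as we do,
whereas its pseudocode stops at $k=n-1$. We return to this shorter period
in Proposition~\ref{prop:short}.

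\section{Exploration schemes}
The following result contains Theorems~1 and~2 of~\cite{leekim}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:basic} hold, and let $\bar z\in\R^n$ be arbitrary.
Generate $S_N$, with periods of $n+1$ samples, by either
\begin{enumerate}[1)]
\item restarting, or
\item periodic excitation with $\rho(A+BK)<1$ and any $\varepsilon>0$.
\end{enumerate}
Then there is a deterministic matrix $M$ such that
\[
{\mathbb P}\Big[\lim_{N\to\infty}S_N=M\Big]=1,\qquad
M\succeq\Gamma\succ0.
\]
Here $\Gamma$ is the matrix of Lemma~\ref{lem:gauss}, which depends on
neither $\varepsilon$ nor $\bar z$.
\end{theorem}

The idea is that the laws of $v(n)$ for all starting points in ${\cal Z}$
share a common part of mass $\delta>0$. Only the remaining mass $1-\delta$
depends on the starting point, and it acts as a discount factor.

\begin{proof}
For a period started at $z\in{\cal Z}$, let $f(z):=\E[Y]$, and let $p_z$
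be the density of $v(n)\sim{\cal N}(Lz,\Gamma)$. The function $f$ is
polynomial, hence bounded on ${\cal Z}$, and
$f(z)\succeq\E[v(n)v(n)^T]\succeq\Gamma$. Since $p_z(v)$ is positive and
jointly continuous and ${\cal Z}$ is compact,
\[
q(v):=\min_{z\in{\cal Z}}p_z(v)
\]
is positive and continuous. So $\delta:=\int q(v)\,dv\in(0,1]$.

For a bounded Borel matrix-valued function $g$ on ${\cal Z}$, put
\[
({\cal R}g)(z):=\int g(\phi(v))\,\big(p_z(v)-q(v)\big)\,dv.
\]
The weight $p_z-q$ is nonnegative and has mass $1-\delta$. Hence the
series $h:=\sum_{j\ge0}{\cal R}^jf$ converges uniformly to a bounded Borel
function, with
\[
h=f+{\cal R}h,\qquad
h\succeq\sum_{j\ge0}(1-\delta)^j\,\Gamma=\Gamma/\delta.
\]
It follows that
\[
M:=\int h(\phi(v))\,q(v)\,dv\succeq\Gamma.
\]

Let ${\cal F}_i$ be the $\sigma$-field generated by the excitation of the
first $i$ periods. The state $z_i$ is ${\cal F}_{i-1}$-measurable, and the
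excitation of period $i$ is independent of ${\cal F}_{i-1}$. Therefore
\begin{align*}
\E[Y_i+h(z_{i+1})\mid{\cal F}_{i-1}]
&=f(z_i)+\int h(\phi(v))\,p_{z_i}(v)\,dv\\
&=f(z_i)+({\cal R}h)(z_i)+M\\
&=h(z_i)+M.
\end{align*}
So the ${\cal F}_i$-measurable matrices
$D_i:=Y_i+h(z_{i+1})-h(z_i)-M$ satisfy $\E[D_i\mid{\cal F}_{i-1}]=0$, and
each of their entries forms an orthogonal sequence. The second moments are
bounded uniformly in $i$, because $h$ is bounded and $Y_i$ is a fixed
quadratic function of the bounded vector $z_i$ and the Gaussian
excitation. By telescoping and Lemma~\ref{lem:lln},
\[
S_N-M=\frac1N\sum_{i=1}^ND_i+\frac{h(z_1)-h(z_{N+1})}{N}
\longrightarrow0
\]
with probability one.
\end{proof}

For restarting, $\delta=1$, ${\cal R}=0$, and $M=f(\bar z)$, so the proof
reduces to averaging i.i.d.\ matrices, as in~\cite{leekim}. For periodic
excitation, $q$ and $h$ are needed only to show that the limit exists. The
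lower bound, which is the object of the estimates in~\cite{leekim}, takes
one line: Lemma~\ref{lem:lln} applied to $Y_i-f(z_i)$ gives, with
probability one,
\[
S_N=\frac1N\sum_{i=1}^Nf(z_i)+o(1)\succeq\Gamma+o(1).
\]

It remains to discuss the shorter period in the pseudocode
of~\cite{leekim}; this is not needed for Theorem~\ref{thm:main}. With
restarting, the sample $k=n$ cannot be dropped in general. For $n=m=1$ and
$\bar z=0$, the only recorded state would be $x(0)=0$, and every $S_N$
would have a zero first row. With periodic excitation, it can be dropped.

\begin{proposition}[Periods of $n$ samples]\label{prop:short}
Let Assumption~\ref{as:basic} hold, and let $\rho(A+BK)<1$ and
$\varepsilon>0$. Run periodic excitation with inputs applied and samples
recorded only for $k=0,\ldots,n-1$, so that $z_{i+1}=\sigma(x(n;i))$. Then
$S_N$ converges with probability one to a deterministic matrix $M\succ0$.
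\end{proposition}
\begin{proof}
By Lemma~\ref{lem:gauss}, the subvector $x(n)$ of $v(n)$ is Gaussian, with
mean linear in $z$ and a fixed positive definite covariance. Repeat the
proof of Theorem~\ref{thm:main} with the shorter sum $Y$, and with
$x(n)$ and $\sigma$ in place of $v(n)$ and $\phi$. Apart from the lower
bounds involving $\Gamma$, every step is unchanged. Hence
$S_N\to M=\int h(\sigma(x))q(x)\,dx$ with probability one, and
$h\succeq f\succeq0$. Now $\sigma(x)=x$ on the ball ${\cal Z}$. Restrict
the integral to this ball and keep only the term $k=0$ of $f$. For
$a\in\R^n$ and $b\in\R^m$, this gives
\[
\begin{bmatrix}a\\b\end{bmatrix}^T\!M\begin{bmatrix}a\\b\end{bmatrix}
\ge\int_{\cal Z}\Big(\big((a+K^Tb)^Tx\big)^2+b^TUb\Big)q(x)\,dx.
\]
Since $q>0$ and $U\succ0$, the right-hand side vanishes only if $b=0$ and
$a=0$.
\end{proof}

\section{Conclusion}
For a controllable system with nondegenerate Gaussian excitation, both
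exploration theorems of Lee and Kim follow from the law of the last sample
of a period. Its covariance bounds the limit of the data matrix from
below, and its positive density makes that limit exist. The stabilizing
gain in periodic excitation serves only to return the state to a bounded
set, so the settling threshold need not be small.

\end{document}
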